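# Causal Inference on Social Networks with Latent Dependence: Normal Limits without a Degree Bound, and Sharp Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mean counterfactual outcome in a single network whose covariates, exposures and outcomes all carry latent dependence. Ogburn, Sofrygin, Díaz and van der Laan state that their targeted estimator is asymptotically normal when the largest degree $K$ is $o(\sqrt n)$. We show that under their assumptions every estimator can be inconsistent at $K\asymp n^{1/4}$. For models that are smooth in neighborhood averages, we prove asymptotic normality of the same estimator under a Lindeberg condition on short random walks. The condition covers all nearly regular networks with $K=o(\sqrt n)$, permits degrees of almost linear order, and can hold when all pairs of summands are dependent. We also find the minimax risk, up to constants, in terms of the sample size, the extreme degrees and the smoothness. Finally, we give a valid confidence interval for the marginal estimand that needs no model for the covariates.

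## 1 Introduction

Observations on a social network are dependent for two reasons. People are affected by the characteristics and treatments of their contacts, and people who are close in the network share unmeasured traits. Van der Laan (2014) and Sofrygin and van der Laan (2017) developed targeted estimation for the first kind of dependence, with bounded degrees. Ogburn, Sofrygin, Díaz and van der Laan (2024; hereafter OSDV) admitted both kinds, with latent dependence reaching across two ties. Their Theorem 1 asserts a normal limit, at a rate no slower than $\sqrt n/K$, whenever $K^2=o(n)$.

The two kinds of dependence compound. Each term of the influence function involves the covariates of a whole neighborhood, so terms as many as *four* ties apart can be dependent. The proof in OSDV allows for two. The difference matters, because in a small world everybody may be within four ties of everybody else.

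As far as we know, later work does not cover this situation. Balkus et al. (2024) invoke the theorem of OSDV. Emmenegger et al. (2025) assume independent errors and a dependency graph of degree $o(n^{1/4})$. Li and Liu (2026) apply the criterion of Janson (1988) to the dependency graph of the summands. General normal approximations (Chen and Shao, 2004; Kojevnikov et al., 2021; Cai et al., 2026) need that graph to be sparse, or dependence to decay with distance. Jiang et al. (2025) allow small diameters, and Li and Wager (2022) exploit smoothness in the fraction of treated neighbors. Both start from independent inputs, whereas locally dependent variables need not be local functions of independent ones (Holroyd and Liggett, 2016).

We show that the theorem of OSDV is false as stated (Proposition 1), and that smoothness decides how much of it is true. With one derivative, in a Fourier sense, their estimator is asymptotically normal under a condition that places no bound of the form $K=o(n^a)$, $a<1$, on the degrees (Theorem 1). We give an interval for the marginal estimand under latent dependence, a problem OSDV left open (Theorem 2). Theorem 3 determines the minimax risk at every smoothness between zero and one. The main tool is a covariance inequality for dependency graphs (Lemma 1), analogous to that of Newman (1980) for associated variables.

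## 2 Background and setting

### 2.1 Motivating example

Divide $n$ people into towns of size $q^2$. Arrange each town on a $q\times q$ grid and tie people who share a row or a column. Any two residents then have a friend in common, and so may share a latent trait. Add further ties independently with probability $q/n$.

If $q=n^\alpha$ with $1/4<\alpha<1/2$, then with probability tending to one all degrees are of order $q$ and the diameter is at most four (Bollobás, 1981). This network satisfies $K^2=o(n)$, yet the assumptions of OSDV do not make any two terms of the influence function independent.

### 2.2 Networks and latent dependence

We condition on an undirected network with $n$ nodes. Node $i$ has a set $F_i$ of alters and degree $K_i=|F_i|$, with $1\le k\le K_i\le K$. An isolated node counts as its own alter. Let $P_{ij}=1\{j\in F_i\}/K_i$.

Let $R$ be a symmetric 0–1 matrix with unit diagonal. Write $i\sim j$ if $R_{ij}=1$, and $S\sim T$ if $i\sim j$ for some $i\in S$, $j\in T$. A family of random variables has *dependency graph* $R$ if its subfamilies indexed by $S$ and $T$ are independent whenever $S\not\sim T$. The setting of OSDV is $R=R^{(2)}$, which joins nodes at distance at most two. Theorem 1 allows any $R$, and the estimator does not use it.

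### 2.3 Asymptotic framework

A bound on $K^2/n$ is not enough.

**Proposition 1.** *There are networks of sizes $n\to\infty$, with all degrees of order $n^{1/4}$, and two sequences of laws satisfying the hypotheses of Theorem 1 of OSDV, such that no estimator of the mean counterfactual outcome is consistent under both. All variables and summaries are binary, the exposure is randomized, and the outcome regression is known and does not vary with $n$.*

We replace the degree condition as follows. Put
$$\Lambda=I+P+P^2,\qquad \mu=\frac{\Lambda^\top\mathbf 1}{3n},\qquad d_j=\sum_{l\sim j}\mu_l .$$
Thus $\mu$ is the law of the endpoint of a random walk that starts at a uniform node and takes zero, one or two steps. We call $\rho_n\to0$ *admissible* if, for every $\epsilon>0$,
$$\sum_j\mu_jd_j\le\rho_n,\qquad \sum_j\mu_jd_j\,1\{d_j>\epsilon\sqrt{\rho_n}\}=o(\rho_n).\tag{1}$$
Any $\rho_n\to0$ with $\rho_n\ge\max_jd_j$ is admissible.

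Since $\sum_iK_iP_{ij}=K_j$, we have $\mu_j\le K/(nk)$. The rows of $R^{(2)}$ sum to at most $2K^2$. Hence for $R=R^{(2)}$,
$$\rho_n=2K^3/(nk)\quad\text{is admissible whenever it tends to zero.}\tag{2}$$

### 2.4 Review of smoothness classes

Let $|t|$ be the $\ell_1$ norm and $\chi_t(z)=e^{\mathrm it\cdot z}$. A symmetric measure $\nu$ has *order* $\beta$ if $\int(1+|t|)^{2\beta}d\nu\le1$. Let $\mathcal H$ consist of the real functions
$$\phi=\int\chi_t\,a(t)\,d\nu(t)$$
on a given closed subset $\mathcal Z$ of the unit cube, and let $\|\phi\|$ be the least $L^2(\nu)$ norm of such an $a$. This is the Hilbert space with reproducing kernel $\int\chi_t(z-z')\,d\nu$. We have $\sup|\phi|\le\|\phi\|$, and if $\beta=1$ then $\phi$ is $\|\phi\|$-Lipschitz.

After rescaling, the Gaussian kernel has order $\beta$ for every $\beta$, and so does a Sobolev space in dimension $D$ with exponent above $\beta+D/2$. Every function with a finite Fourier moment of order $\beta$, in the sense of Barron (1993), lies in one of these spaces.

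## 3 Methods

### 3.1 Structural equation model

Node $i$ has covariates $C_i\in[0,1]^p$, exposure $X_i\in\{0,1\}$ and outcome $Y_i\in[0,1]$. Write $\bar C_i=\sum_jP_{ij}C_j$ and $\bar X_i=\sum_jP_{ij}X_j$. The summary $Z_i\in\mathcal Z$ is a fixed subvector of $(X_i,\bar X_i,C_i,\bar C_i)$. The model is
$$X_i=1\{U_i\le g(C_i,\bar C_i,\eta_i)\},\qquad Y_i=f_Y(Z_i,\varepsilon_i).$$
For a constant $B$ we assume the following.

**(A1)** The vectors $\mathbf C,\boldsymbol\eta,\mathbf U,\boldsymbol\varepsilon$ are independent. Each of $\mathbf C,\boldsymbol\eta,\boldsymbol\varepsilon$ has dependency graph $R$. The $U_i$ are i.i.d. uniform on $(0,1)$, and the $\varepsilon_i$ are identically distributed.

**(A2)** For each $(c,\eta)$, the function $g(c,\cdot,\eta)$ either is constant, or takes values in $[1/B,1-1/B]$ and has continuous partial derivatives up to order three bounded by $B$.

Assumption (A2) covers logistic models with bounded random effects. It also covers every assignment rule based on a node's own covariates and latent traits.

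### 3.2 Definition and identification of causal effects

An intervention replaces $g$ by a known $g^*$ satisfying (A2), and $\boldsymbol\eta$ by an independent vector $\boldsymbol\eta^*$ with any known law. Static, dynamic and stochastic interventions can be written this way. Let $Z_i^*\in\mathcal Z$ and $Y_i^*$ be the resulting summaries and outcomes.

Let $\bar h$ and $\bar h^*$ be the averages over $i$ of the laws of $Z_i$ and $Z_i^*$. Write $\bar h\phi=\int\phi\,d\bar h$ and $\|\phi\|_2^2=\bar h\phi^2$. With $m(z)=Ef_Y(z,\varepsilon_1)$, (A1) gives $E(Y_i\mid\mathbf C,\mathbf X)=m(Z_i)$ and
$$\psi_n:=\frac1n\sum_iEY_i^*=\bar h^*m.$$
The next assumption combines positivity, which identifies $\psi_n$, with smoothness.

**(A3)** $\bar h^*$ has a density $H$ with respect to $\bar h$, and $\|m\|,\|H\|\le B$.

### 3.3 Estimation

Put $e_i=Y_i-m(Z_i)$ and
$$\mathbb P\phi=\frac1n\sum_i\phi(Z_i),\qquad \mathbb P^*\phi=\frac1n\sum_iE\{\phi(Z_i^*)\mid\mathbf C\},\qquad \mathbb N\phi=\frac1n\sum_i\phi(Z_i)e_i.$$
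Let $\mathbb G=\mathbb P-\bar h$ and $\mathbb G^*=\mathbb P^*-\bar h^*$. The averaged influence function of van der Laan (2014) is
$$D_n=\mathbb G^*m+\mathbb NH.$$

Given estimates $\hat m$ and $\hat H$, define
$$\Psi(\phi)=\mathbb P^*\phi+\frac1n\sum_i\hat H(Z_i)\{Y_i-\phi(Z_i)\}.$$
The one-step estimator is $\Psi(\hat m)$. The targeted estimator (TMLE) of OSDV is $\mathbb P^*\hat m_{\hat\epsilon}$. Here $\operatorname{logit}\hat m_\epsilon=\operatorname{logit}\hat m+\epsilon$, and $\hat\epsilon$ is the root nearest zero of
$$S(\epsilon)=\frac1n\sum_i\hat H(Z_i)\{Y_i-\hat m_\epsilon(Z_i)\}.$$
We write $\hat\psi_n$ for either estimator. No sample splitting is used.

### 3.4 Asymptotic normality

The dimension $p$, the constant $B$ and the measure $\nu$ are fixed. The network, the law and the intervention may vary with $n$.

**Theorem 1.** *Let $\nu$ have order one and let $\rho_n$ be admissible. Under (A1)–(A3) and the regularity conditions (A4)–(A5) in the Appendix, $\sigma_n^2=\operatorname{Var}D_n=O(\rho_n)$ and $\hat\psi_n-\psi_n=D_n+o_p(\sqrt{\rho_n})$. Along every subsequence on which $\sigma_n^2/\rho_n\to\sigma^2$,*
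$$\rho_n^{-1/2}(\hat\psi_n-\psi_n)\overset{d}{\longrightarrow}N(0,\sigma^2).$$

By (2), networks with comparable degrees have the rate $\sqrt n/K$ throughout the range $K=o(\sqrt n)$. The regularity conditions include the usual product rate for $\hat m$ and $\hat H$. Proposition 3 in the Appendix gives nonparametric estimators that attain it under latent dependence.

As in OSDV, $\sigma^2$ can be zero when the data are much less dependent than $R$ allows. One should then apply the theorem with a smaller $R$, if there is one. In the example of Section 2.1, take additive outcome errors with variance $v>0$ that are common within towns and independent between them. Cauchy–Schwarz gives $\sigma_n^2\ge vq^2/n$, so the limit is nondegenerate.

The proof is in the Appendix. It shows that two smooth functions of neighborhood averages have covariance bounded by the *proportion* of dependent pairs between the neighborhoods. This controls the second order terms. It also lets us approximate the first order terms by sums over small random sets of nodes, and these sums have a sparse dependency graph.

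### 3.5 Inference

For the marginal estimand, OSDV suggest modeling the joint law of $\mathbf C$ or developing a block bootstrap. Without further assumptions, no method estimates $\sigma_n^2$ with error $o_p(\rho_n)$ uniformly over the model (Section II.4). Valid inference is nevertheless possible. Put $\hat e_i=Y_i-\hat m(Z_i)$ and
$$\hat\tau^2=\frac1{n^2}\sum_{i\sim j}\hat H(Z_i)\hat e_i\hat H(Z_j)\hat e_j,\qquad \hat s^2=\max(\hat\tau^2,0)+6\rho_n\|\hat m\|^2.$$

**Theorem 2.** *Under the conditions of Theorem 1, suppose that $g^*$ does not depend on $\bar C_i$. Then $\hat s^2=O_p(\rho_n)$ and*
$$\liminf_n\Pr(|\hat\psi_n-\psi_n|\le1.96\,\hat s)\ge0.95.$$

## 4 Extensions

### 4.1 Hubs

Take $R=R^{(2)}$. A network of $J$ equal stars has $d_j=1/J$. Theorem 1 therefore applies as soon as $J\to\infty$, without conditioning on the hubs.

Large degrees can also coexist with a small diameter. In the example of Section 2.1, replace every node by the same number of copies, and tie the copies of tied nodes. The $d_j$ and the diameter do not change. Theorem 1 then applies to networks of diameter at most four in which $K/n$ tends to zero as slowly as we please.

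### 4.2 How many friends are too many?

Fix $p\ge1$ and $B\ge8$, and define
$$\mathcal R_\beta(n,k,K)=\sup\,\inf_{\tilde\psi}\,\sup E(\tilde\psi-\psi_n)^2.$$
The outer supremum is over what the analyst knows: a network with degrees in $[k,K]$, the summary, the intervention, and a measure $\nu$ of order $\beta$. The inner supremum is over laws satisfying (A1)–(A3) with $R=R^{(2)}$.

**Theorem 3.** *Let $0\le\beta\le1$ and $30k\le K\le\sqrt n$. With constants depending only on $p$ and $B$,*
$$\mathcal R_\beta(n,k,K)\asymp\max_{1\le x\le K}x^{-2\beta}\min\{1,\varphi(x)\},\qquad \varphi(x)=\frac{x^2K^3}{n\max(x,k)}.\tag{3}$$
*The lower bound holds even when $m$ and $H$ are known.*

The main cases are these.

| Case | Minimax mean squared error |
|---|---|
| $\beta=0$ | $\min\{1,\ K^4/n\}$ |
| $\beta=1$ | $\min\{1,\ K^3/(nk)\}$ |
| $k\asymp K$ | $\min\{K^{4-2\beta}/n,\ (K^2/n)^\beta\}$ |
| $k=1$, $\beta\le1/2$ | $\min\{1,\ K^{4-2\beta}/n,\ (K^3/n)^{2\beta}\}$ |
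| $k=1$, $\beta\ge1/2$ | $\min\{1,\ K^3/n\}$ |

Without smoothness, uniform consistency is possible exactly when $K=o(n^{1/4})$. For any $\beta>0$ it is possible exactly when $K^3=o(nk)$. This means $K=o(n^{1/3})$ for general networks and $K=o(n^{1/2})$ for nearly regular ones. Both the condition and the rate in (2) are therefore optimal. When $k\asymp K\to\infty$ and $K^2=o(n)$, the risk $K^2/n$ is attainable at $\beta=1$ and at no smaller $\beta$.

### 4.3 Arbitrary summaries

Below the threshold of Proposition 1, more routine arguments handle general summaries.

**Proposition 2.** *Let $Z_i\in\mathcal Z$ be any function of the covariates and exposures of $i$ and its alters. Let $X_i$ be any function of $\eta_i$ and those covariates. Take $R=R^{(2)}$, a static intervention, and $\nu$ of order zero. Suppose $K\to\infty$ and $\rho_n=K^4/n\to0$. Under (A1), (A3), (A5) and $\|\hat m-m\|=o_p(1/K)$, the conclusions of Theorem 1 hold for the one-step estimator.*

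## 5 Conclusion

Under latent dependence, the number of ties that causal inference can tolerate depends on how outcomes respond to neighborhoods. A rough response can amplify dependence that no pair of covariates reveals. A smooth response admits a normal limit even when all summands are dependent.

Theorem 1 uses a narrower model than that of OSDV, with binary exposures, averages as summaries, and smooth nuisance functions. Proposition 1 shows that some narrowing is unavoidable, and Theorem 3 shows that the order of smoothness required of $m$ is sharp. We do not claim that (A2) or the smoothness of $H$ is necessary.

# Appendix

We write $\rho=\rho_n$, and $\lesssim$ hides constants depending only on $p$ and $B$.

## Part I. Proofs of Theorems 1 and 2

### I.1 Regularity conditions

**(A4) Outcome equation.** On $\mathcal Z$ we have $1/B\le m\le1-1/B$ and $E|f_Y(z,\varepsilon_1)-f_Y(z',\varepsilon_1)|\le B|z-z'|$.

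**(A5) Nuisance estimators.** $\|\hat m-m\|+\|\hat H-H\|=o_p(1)$ and $\|\hat m-m\|_2\|\hat H-H\|_2=o_p(\sqrt\rho)$.

For binary outcomes $Y_i=1\{\varepsilon_i\le m(Z_i)\}$ with uniform $\varepsilon_i$, the second part of (A4) follows from (A3).

Kernel ridge estimators (Smale and Zhou, 2007; Kanamori et al., 2012) satisfy (A5) under a standard source condition. Define the operator $\mathcal T$ on $\mathcal H$ by $\langle\mathcal T\phi,\phi'\rangle=\bar h(\phi\phi')$.

**Proposition 3.** *Assume (A1)–(A3), with $\nu$ of order one and $\rho$ admissible. Suppose $m=\mathcal T^\gamma m_0$ and $H=\mathcal T^\gamma H_0$, where $\|m_0\|,\|H_0\|\le B$ and $\gamma\in(0,1/2]$ is fixed. Let $\lambda=\sqrt\rho\log(1/\rho)$. Then (A5) holds for*
$$\hat m=\arg\min_\phi\Big[\frac1n\sum_i\{Y_i-\phi(Z_i)\}^2+\lambda\|\phi\|^2\Big],\qquad \hat H=\arg\min_\phi\big[\mathbb P\phi^2-2\mathbb P^*\phi+\lambda\|\phi\|^2\big].$$

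### I.2 Overview

Lemmas 1–3 bound covariances of complex exponentials of the summaries. Section I.4 integrates these bounds over frequencies to remove the second order terms. Section I.5 proves normal limits for $\mathbb G^*m$ and, conditionally on $(\mathbf C,\mathbf X)$, for $\mathbb NH$.

We use two facts repeatedly. Given $(\mathbf C,\mathbf X)$, the $e_i$ are centered and have dependency graph $R$. Also, since $\mu_j\ge1/(3n)$,
$$\#\{j:j\sim i\}\le3nd_i,\qquad n^{-2}\#\{(i,j):i\sim j\}\le9\rho.\tag{4}$$

### I.3 Covariance bounds

For complex variables, $\operatorname{Cov}(\xi,\zeta)=E\xi\bar\zeta-E\xi\,E\bar\zeta$. The next proof uses the independence polynomial, whose connection with dependency graphs is developed by Scott and Sokal (2005).

**Lemma 1 (Covariance of products).** *Let $(O_j)$ be a finite family with dependency graph $R$. Let $\xi_j,\zeta_j$ be complex functions of $O_j$, of modulus at most one, with $|\xi_j-1|\le a_j$ and $|\zeta_j-1|\le b_j$. Then*
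$$\Big|\operatorname{Cov}\Big(\prod_j\xi_j,\prod_j\zeta_j\Big)\Big|\le\tfrac52\,a^\top Rb.$$

*Proof.* Let $G$ be a finite graph with complex vertex weights satisfying $|1+u_v|\le1$. Let $\mathcal I_G$ be the sum of $\prod_{v\in S}u_v$ over vertex sets $S$ containing no edge, and let $\Pi_G=\prod_{vw\in E(G)}(1+|u_vu_w|)$. We claim that
$$\Big|\mathcal I_G-\prod_v(1+u_v)\Big|\le\Pi_G-1.\tag{5}$$

With no edges, both sides vanish. Otherwise choose an edge $vw$. Let $G_1$ be $G$ without that edge, and let $G_2$ be $G$ without $v$, $w$ and their neighbors. Then
$$\mathcal I_G=\mathcal I_{G_1}-u_vu_w\mathcal I_{G_2}.$$
By induction on the number of edges, (5) holds for $G_1$ and $G_2$. In particular $|\mathcal I_{G_2}|\le\Pi_{G_2}\le\Pi_{G_1}$. The left side of (5) is therefore at most $\Pi_{G_1}-1+|u_vu_w|\Pi_{G_1}=\Pi_G-1$.

Now let $G$ be bipartite, with a copy of the index set on each side, and join left $j$ to right $l$ when $j\sim l$. Use the weights $\xi_j-1$ on the left and $\bar\zeta_l-1$ on the right. Apply (5) once to these weights, and once with the right weights computed from an independent copy of $(O_j)$.

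Each monomial of $\mathcal I_G$ has left and right index sets with $S\not\sim T$, so it has the same expectation in both cases. Hence the covariance has modulus at most $2(e^y-1)$, where $y=a^\top Rb$. This is at most $5y/2$ when $y\le2/5$. For larger $y$, use that the covariance has modulus at most one. ∎

The exposures themselves depend on neighborhood averages. We replace each average by a sample of bounded expected size, using a Bernoulli factory in the sense of Keane and O'Brien (1994) and Nacu and Peres (2005). We prove the version we need, in which the sample size is chosen in advance.

**Lemma 2 (Sampling the alters).** *There is a positive integer variable $N$ with $EN<\infty$, whose law depends only on $p$ and $B$, with the following property. For each $g=g(c,\cdot,\eta)$ as in (A2), there is a $[0,1]$-valued function $\Gamma$ such that*
$$E\Gamma(x_1,\dots,x_N)=g(Ex_1)$$
*whenever the $x_l\in[0,1]^p$ are i.i.d. and independent of $N$.*

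*Proof.* For constant $g$, take $\Gamma=g$. Otherwise, for a list $x$ of length $M$ with mean $\bar x$ and covariance $\Sigma_x$ (divisor $M$), put
$$\gamma_M(x)=g(\bar x)-\frac1{2M}\operatorname{tr}\{\nabla^2g(\bar x)\Sigma_x\}.$$
Fix $x$ of length $2M$, and let $x'$ be a uniformly chosen half. Then $\bar x'$ has mean $\bar x$ and covariance $\Sigma_x/(2M-1)$. Convex moments of a sample mean drawn without replacement are at most those with replacement (Hoeffding, 1963, Theorem 4). So $E|\bar x'-\bar x|^3\lesssim M^{-3/2}$ and $E|\Sigma_{x'}-\Sigma_x|\lesssim M^{-1/2}$. Taylor expansion gives
$$E\gamma_M(x')=g(\bar x)+\Big\{\frac1{2(2M-1)}-\frac1{2M}\Big\}\operatorname{tr}\{\nabla^2g(\bar x)\Sigma_x\}+O(M^{-3/2}).$$
Therefore $\kappa_{2M}(x)=\gamma_{2M}(x)-E\gamma_M(x')$ satisfies $|\kappa_{2M}|\le c_1(2M)^{-3/2}$, with $c_1=c_1(p,B)$.

Let $M_l=2^lM_0$, $w_l=2c_1M_l^{-3/2}$ and $w=\sum_{l\ge1}w_l$. For i.i.d. lists, telescoping gives
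$$g(Ex_1)=\lim_lE\gamma_{M_l}=E\gamma_{M_0}+\sum_{l\ge1}E\kappa_{M_l}.$$
Choose $M_0=M_0(p,B)$ so large that $w<1$ and $w/2\le\gamma_{M_0}\le1-w/2$. With probability $w_l$, take $N=M_l$ and $\Gamma=1/2+\kappa_{M_l}/w_l$. With probability $1-w$, take $N=M_0$ and $\Gamma=(\gamma_{M_0}-w/2)/(1-w)$. Then $\Gamma\in[0,1]$ has the required mean, and $\sum_lw_lM_l<\infty$. ∎

We may therefore generate $X_j$ from a seed $\omega_j$ consisting of a copy of $N$, that many alters of $j$ drawn uniformly with replacement, and a uniform variable to compare with $\Gamma$. The seeds are independent of one another and of $(\mathbf C,\boldsymbol\eta)$. The law of $(\mathbf C,\mathbf X)$ is unchanged.

**Lemma 3 (Covariance of exponentials).** *Assume (A1) and (A2). For frequencies $t_i,t_i'$, put $\lambda_i=\min(|t_i|,K_i)$ and $\lambda_i'=\min(|t_i'|,K_i)$. Then*
$$\Big|\operatorname{Cov}\Big(\prod_i\chi_{t_i}(Z_i),\prod_i\chi_{t'_i}(Z_i)\Big)\Big|\lesssim\lambda^\top\Lambda R\Lambda^\top\lambda'.\tag{6}$$
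*Consequently, with $\lambda_i=\min(|t|,K_i)$,*
$$E|\mathbb G\chi_t|^2+E|\mathbb G^*\chi_t|^2\lesssim n^{-2}\lambda^\top\Lambda R\Lambda^\top\lambda\le9|t|^2\mu^\top R\mu.\tag{7}$$

*Proof.* The variable $\chi_{t_i}(Z_i)$ is a product of unimodular factors, one for $i$ and one for each alter. The first is within $\min(2,|t_i|)\le2\lambda_i$ of one. Each of the others is within $\min(2,|t_i|/K_i)\le2\lambda_i/K_i$ of one.

Collecting factors by node writes the first product in (6) as $\prod_j\xi_j$. Here $\xi_j$ is a unimodular function of $(C_j,X_j)$, and $|\xi_j-1|\le a_j$ for $a=2(I+P)^\top\lambda$. Define $b$ from $\lambda'$ in the same way.

Let $S_j$ consist of $j$ and its sampled alters. Given the seeds, the family $(C_j,X_j)$ has the dependency graph $1\{S_j\sim S_l\}$. Moreover,
$$\Pr(S_j\sim S_l)\lesssim\{(I+P)R(I+P)^\top\}_{jl}.$$
For $j\ne l$ this is a union bound, using independence of the seeds and $\Pr(v\in S_j)\le(EN)(I+P)_{jv}$. For $j=l$ the right side is at least one. Since $(I+P)^2\le2\Lambda$ entrywise, Lemma 1 bounds the expected conditional covariance as in (6).

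Changing $\omega_j$ changes the conditional means of the two products by at most $2a_j$ and $2b_j$. Expanding both means into martingale differences over the seeds bounds their covariance by $4a^\top b$. This is also bounded as in (6).

Summing (6) over pairs of nodes gives (7) for $\mathbb G$. The same bound holds for the variance of $n^{-1}\sum_i\chi_t(Z_i^*)$ at each fixed value of $\boldsymbol\eta^*$. Take the conditional expectation given $\mathbf C$ and then average over $\boldsymbol\eta^*$. By Jensen's inequality, neither step increases the bound. ∎

### I.4 Second order terms

Put $\Delta_0^2=\int|\mathbb N\chi_t|^2d\nu$ and, for $l\ge1$,
$$\Delta_l^2=\int\big(|\mathbb G\chi_{t_1+\dots+t_l}|^2+|\mathbb G^*\chi_{t_1+\dots+t_l}|^2\big)\,d\nu^{\otimes l}.$$
By Cauchy–Schwarz, simultaneously for all functions in $\mathcal H$,
$$|\mathbb N\phi|\le\Delta_0\|\phi\|,\qquad |\mathbb G(\phi_1\cdots\phi_l)|,\ |\mathbb G^*(\phi_1\cdots\phi_l)|\le\Delta_l\prod_j\|\phi_j\|.\tag{8}$$
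Since $1+|t_1+\dots+t_l|\le\prod_j(1+|t_j|)$, (4) and (7) give $E\Delta_l^2\lesssim\rho$ uniformly in $l\ge0$. Thus $\Delta=\sum_l2^{-l}\Delta_l=O_p(\sqrt\rho)$, and $\sigma_n^2\lesssim\rho$.

For bounded $\delta$, the identity $\bar h^*\delta=\bar h(H\delta)$ yields
$$\Psi(m+\delta)-\psi_n=D_n+\mathbb N(\hat H-H)+\mathcal E(\delta),\tag{9}$$
where
$$\mathcal E(\delta)=\mathbb G^*\delta-\mathbb G(\hat H\delta)+\bar h\{(H-\hat H)\delta\}.$$
For $\delta=\hat m-m$, the last two terms of (9) are $o_p(\sqrt\rho)$ by (8) and (A5). This proves the expansion for the one-step estimator.

For the TMLE, (8) gives
$$S(0)=\mathbb N\hat H-\mathbb P\{\hat H(\hat m-m)\}=O_p(\sqrt\rho+\|\hat m-m\|_2).$$
Since $H(Z_i)\ge0$ and $\mathbb PH\to_p1$,
$$-S'(0)=\mathbb P\{\hat H\hat m(1-\hat m)\}\ge B^{-2}+o_p(1).$$
Also $|S''|\le\|\hat H\|$. So the root exists with probability tending to one, and $\hat\epsilon=O_p(\sqrt\rho+\|\hat m-m\|_2)$.

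The TMLE equals $\Psi(\hat m_{\hat\epsilon})=\Psi(\hat m)+\mathcal E(u)$, where, with $\theta=e^{\hat\epsilon}-1$,
$$u=\hat m_{\hat\epsilon}-\hat m=\frac{\theta\hat m(1-\hat m)}{1+\theta\hat m}=\theta\sum_{l\ge0}(-\theta)^l(\hat m^{l+1}-\hat m^{l+2}).$$
With probability tending to one, $|\theta|\,\|\hat m\|\le1/4$. Apply (8) term by term with $\Delta_l\le2^l\Delta$, and use $|u|\le|\hat\epsilon|$ in the last term of $\mathcal E(u)$. By (A5),
$$\mathcal E(u)=O_p\{|\hat\epsilon|(\sqrt\rho+\|\hat H-H\|_2)\}=o_p(\sqrt\rho).$$

### I.5 Central limit theorem for first order terms

We use the cumulant method of Janson (1988) in the following form.

**Lemma 4 (Weighted sums).** *For each $n$, let $(\zeta_\alpha)$ be a finite family of centered real variables with a dependency graph. Suppose $|\zeta_\alpha|\le w_\alpha$, and put $\delta_\alpha=\sum_{\alpha'\sim\alpha}w_{\alpha'}$. Assume that $\sum w_\alpha\delta_\alpha=O(1)$ and that $\sum w_\alpha\delta_\alpha1\{\delta_\alpha>\epsilon\}\to0$ for every $\epsilon>0$. Then $W=\sum\zeta_\alpha$ satisfies, for each real $s$,*
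$$Ee^{\mathrm isW}-e^{-s^2\operatorname{Var}(W)/2}\to0.\tag{10}$$

*Proof.* Choose $\epsilon_n\to0$ so slowly that the second condition holds with $\epsilon_n$. The terms with $\delta_\alpha>\epsilon_n$ have a sum with vanishing variance, so discard them.

A joint cumulant of $q\ge3$ remaining terms is at most $c_q\prod_lw_{\alpha_l}$ in modulus. It vanishes unless the $q$ positions are connected under $\sim$. Sum over the $q^{q-2}$ spanning trees, and in each tree sum out $q-2$ leaves in turn. The $q$th cumulant of the sum is then at most $c_qq^{q-2}\epsilon_n^{q-2}\sum w_\alpha\delta_\alpha\to0$. The variances are bounded, so the method of moments along subsequences gives (10). ∎

**Lemma 5 (The covariate term).** *$W=\mathbb G^*m/\sqrt\rho$ satisfies (10).*

*Proof.* Write $m=\int\chi_ta\,d\nu$ with $\int|a|^2d\nu\le B^2$, and let $m_T=\operatorname{Re}\int_{|t|\le T}\chi_ta\,d\nu$. By (7),
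$$E\{\mathbb G^*(m-m_T)\}^2\lesssim\rho\int_{|t|>T}|t|^2d\nu.$$
As $\nu$ is fixed, it suffices to treat $m_T$ for each fixed $T$.

We use a Poisson product to represent the exponential, as in Beskos et al. (2006). Draw a uniform node $J_0$, a count $L\sim\text{Poisson}(T)$, and independent uniform alters $J_1,\dots,J_L$ of $J_0$. Let $\hat Z_l$ be the relevant subvector of $(X^*_{J_0},X^*_{J_l},C_{J_0},C_{J_l})$. Given $(\mathbf C,\mathbf X^*,J_0)$, these vectors are i.i.d. with mean $Z^*_{J_0}$. Since $Ey^L=e^{T(y-1)}$,
$$\mathbb P^*m_T=E(\Xi\mid\mathbf C),\qquad \Xi=e^T\operatorname{Re}\int_{|t|\le T}\prod_{l=1}^L\frac{\mathrm it\cdot\hat Z_l}{T}\,a(t)\,d\nu(t),\qquad|\Xi|\le Be^T.$$

To generate the required exposures, draw $\boldsymbol\eta^*$ and attach a fresh seed from Lemma 2 to each of $J_0,\dots,J_L$. A repeated node uses the seed of its first appearance. List all nodes drawn, including those in the seeds. Let $M$ be the length of the list and $\mathcal S$ its set of entries.

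The law of $M$ does not depend on $n$, and $EM<\infty$. Given all the sample sizes, each entry ends a walk of at most two steps from a uniform node, so its law is bounded by $3\mu$. All these draws are independent of $\mathbf C$, and $\Xi$ uses only the covariates in $\mathcal S$.

Put $f_S=E(\Xi\,1\{\mathcal S=S\}\mid\mathbf C)$. Then $\mathbb P^*m_T=\sum_Sf_S$, and $f_S$ is a function of $(C_j)_{j\in S}$ bounded by $Be^T\Pr(\mathcal S=S)$. The variables $\zeta_S=(f_S-Ef_S)/\sqrt\rho$ have the dependency graph $S\sim S'$. Writing $d(S)=\sum_{j\in S}d_j$, we may take
$$w_S=\frac{2Be^T\Pr(\mathcal S=S)}{\sqrt\rho},\qquad\text{so that}\qquad \delta_S\le\frac{6Be^T(EM)\,d(S)}{\sqrt\rho}.$$

By (1), $Ed(\mathcal S)\le3\rho\,EM$. For any $M_0$,
$$E\big[d(\mathcal S)1\{d(\mathcal S)>\epsilon\sqrt\rho\}\big]\le3\rho\,E[M1\{M>M_0\}]+3M_0^2\sum_j\mu_jd_j1\{d_j>\epsilon\sqrt\rho/M_0\}.$$
Divide by $\rho$, let $n\to\infty$, and then let $M_0\to\infty$. Both conditions of Lemma 4 follow. ∎

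Choose $\epsilon_n\to0$ so slowly that (1) holds with $\epsilon_n$ in place of $\epsilon$. Call node $i$ *light* if $d_i\le\epsilon_n\sqrt\rho$. Call a pair $i\sim j$ light if both its nodes are. By (1) and (4), only $o(n^2\rho)$ pairs $i\sim j$ are not light.

**Lemma 6 (The conditional variance).** *$\tau_n^2=\operatorname{Var}(\mathbb NH\mid\mathbf C,\mathbf X)$ satisfies $E|\tau_n^2-E\tau_n^2|=o(\rho)$.*

*Proof.* We have $\tau_n^2=n^{-2}\sum_{i\sim j}v_{ij}(Z_i,Z_j)$, where
$$v_{ij}(z,z')=H(z)H(z')\operatorname{Cov}\{f_Y(z,\varepsilon_i),f_Y(z',\varepsilon_j)\}.$$
By (A3) and (A4), these functions are uniformly bounded and uniformly Lipschitz. Extend them to the cube with the same bounds, and reflect them into periodic functions. Given $\epsilon>0$, Fejér means of one fixed order approximate all of them uniformly within $\epsilon$, with bounded coefficients. This replacement changes $\tau_n^2$ by at most $9\epsilon\rho$. Dropping the pairs that are not light changes it by $o(\rho)$.

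What remains is a fixed number of sums
$$n^{-2}\sum_{i\sim j\text{ light}}c_{ij}\chi_t(Z_i)\chi_{t'}(Z_j),$$
with $t,t'$ fixed and $c_{ij}$ bounded. By (6), each has variance $O(b^\top\Lambda R\Lambda^\top b)$, where $b_i=n^{-2}\#\{j:j\sim i\}$ for light $i$ and $b_i=0$ otherwise. By (4), $b_i\le3\epsilon_n\sqrt\rho/n$, so this variance is $O(\epsilon_n^2\rho^2)$. Since $\epsilon$ was arbitrary, the lemma follows. ∎

*Completion of the proof of Theorem 1.* Condition on $(\mathbf C,\mathbf X)$. Lemma 4 applies to $\mathbb NH/\sqrt\rho$ with $w_i=B/(n\sqrt\rho)$ and $\delta_i\le3Bd_i/\sqrt\rho$. It applies along every sequence of conditioning values, and hence uniformly in them. By Lemma 6,
$$E\big(e^{\mathrm is\mathbb NH/\sqrt\rho}\mid\mathbf C,\mathbf X\big)-e^{-s^2E\tau_n^2/(2\rho)}\to0\quad\text{in }L^1.$$
Multiply by $e^{\mathrm is\mathbb G^*m/\sqrt\rho}$, take expectations, and use Lemma 5. Since $\sigma_n^2=E\tau_n^2+\operatorname{Var}\mathbb G^*m$, the variable $D_n/\sqrt\rho$ satisfies (10). With Section I.4, this proves the theorem. ∎

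### I.6 Variance estimation

*Proof of Theorem 2.* By (4) and (A5), replacing $\hat H$ and $\hat m$ by $H$ and $m$ changes $\hat\tau^2$ by $o_p(\rho)$. The resulting sum has conditional mean $\tau_n^2$ given $(\mathbf C,\mathbf X)$, and its pairs that are not light contribute $o(\rho)$.

There are at most $9n^2\rho$ light pairs. By (4), each is conditionally dependent on at most $4(3n\epsilon_n\sqrt\rho)^2$ light pairs. The light part therefore has conditional variance $O(\epsilon_n^2\rho^2)$. By Lemma 6, $\hat\tau^2=E\tau_n^2+o_p(\rho)$.

Next fix $\boldsymbol\eta^*$ and the uniform variables used by the intervention. Then $(C_j,X_j^*)$ is a function of $C_j$. Center every coordinate at $1/2$. Up to a constant unimodular factor, $\chi_t(Z_i^*)$ is then a product as in Lemma 1, with $a_j=|t|(I+P)_{ij}/2$. Sum that lemma over pairs of nodes and average over the fixed variables to get
$$E|\mathbb G^*\chi_t|^2\le\tfrac52\cdot\tfrac14\cdot9\,|t|^2\rho\le6|t|^2\rho.$$
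Hence $\operatorname{Var}\mathbb G^*m\le6\rho\|m\|^2$.

It follows that $\hat s^2=s_n^2+o_p(\rho)$, where $s_n^2=E\tau_n^2+6\rho\|m\|^2\ge\sigma_n^2$. By (A3) and (A4), $s_n^2\asymp\rho$. Theorem 1 and Slutsky's lemma, applied along subsequences, give the coverage. ∎

### I.7 Proofs of Propositions 2 and 3

*Proof of Proposition 2.* The summary $Z_i$ depends on $(\mathbf C,\boldsymbol\eta)$ within distance two of $i$. So $(Z_i)$ has a dependency graph of degree $O(K^6)$, while $(Z_i^*)$ has one of degree $O(K^4)$. Thus $\Delta_1,\Delta_2=O_p(K\sqrt\rho)$ and $E\Delta_0^2=O(\rho/K^2)$.

By (8) and (9), the remainder is $o_p(\sqrt\rho)$, and $E(\mathbb NH)^2=o(\rho)$. Lemma 4 applies to $\mathbb G^*m/\sqrt\rho$ with $w_i=1/(n\sqrt\rho)$ and $\delta_i=O(\sqrt\rho)$. ∎

*Proof of Proposition 3.* Define $\hat{\mathcal T}$ with $\mathbb P$ in place of $\bar h$. By (8), $\|\hat{\mathcal T}-\mathcal T\|\le\Delta_2$. For $f\in\{m,H\}$, the estimator solves $(\hat{\mathcal T}+\lambda)\hat f=\hat b$. The functional $\langle\hat b-\mathcal Tf,\phi\rangle$ equals $\mathbb N\phi+\mathbb G(m\phi)$ when $f=m$, and $\mathbb G^*\phi$ when $f=H$.

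Put $f_\lambda=(\mathcal T+\lambda)^{-1}\mathcal Tf$. Then
$$y:=(\hat{\mathcal T}+\lambda)(\hat f-f_\lambda)=\hat b-\mathcal Tf-(\hat{\mathcal T}-\mathcal T)f_\lambda$$
has norm $O_p(\sqrt\rho)$. We have $\|\hat f-f_\lambda\|\le\|y\|/\lambda$. With probability tending to one, $\mathcal T\preceq\hat{\mathcal T}+\lambda$, and then $\|\hat f-f_\lambda\|_2^2\le\|y\|^2/\lambda$.

The spectral theorem gives $\|f_\lambda-f\|\le B\lambda^\gamma$ and $\|f_\lambda-f\|_2\le B\lambda^{\gamma+1/2}$. Hence $\|\hat f-f\|=o_p(1)$ and $\|\hat f-f\|_2^2=O_p(\rho/\lambda+\lambda^{1+2\gamma})=o_p(\sqrt\rho)$. ∎

## Part II. Proofs of Proposition 1 and Theorem 3

### II.1 A network that hides a bit

The construction combines two familiar devices: sharing a secret through parity, and the row-and-column quorums of Maekawa (1985). In a $b\times b$ grid, the *cross* at a cell is the union of its row and column. A cross has $2b-1$ cells, a cell lies in $2b-1$ crosses, and any two crosses meet.

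Take integers $b\ge2$ and $s\ge1$, and put $r=2b-1$ and $\ell=rs$. Take an integer $q\ge\ell$, and put $M=\lfloor q^2/\ell\rfloor\ge q$. Build a *component* in three steps.

1. Form $b^2$ *pools*, indexed by a $b\times b$ grid. Each pool has $q^2$ *core nodes* and $q^2$ *connectors*, both indexed by a $q\times q$ grid. Tie each core node to the connectors on its cross. Any two core nodes in a pool then share an alter.
2. For each cross of pools, form $M$ *blocks*. A block consists of $r$ *groups*, one from each pool on that cross, each containing $s$ core nodes. Choose all groups disjoint. This is possible because a pool supplies $rMs\le q^2$ nodes.
3. Give each block $q$ new nodes, its *followers*, each tied to all $\ell$ nodes of the block.

All degrees lie in $[\ell,3q]$. The component has $n_0=2b^2q^2+b^2Mq$ nodes. At least a third are followers, and
$$\frac{b^2q^3}{2\ell}\le n_0\le\frac{3b^2q^3}{\ell}.\tag{11}$$

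Draw a *secret* $\Theta\sim\text{Bernoulli}(\theta)$. Given $\Theta$, independently for each block, draw $r$ bits uniformly subject to their sum being $\Theta$ modulo two. Assign one bit to each group, as the covariate of all its members. All other nodes receive independent fair bits. Any further covariate coordinates are zero.

Say that a set of nodes *reads* a block if it meets all $r$ of its groups. Any $r-1$ bits of a block are independent and fair given $\Theta$. So the covariates of a set that reads no block are independent of $\Theta$. In particular, every $C_i$ is a fair bit.

**Lemma 7 (Local dependence).** *For every $\theta\in[0,1]$, $\mathbf C$ has dependency graph $R^{(2)}$.*

*Proof.* Let $S\not\sim T$. The nodes of a block share a follower, so no block meets both sets. Their covariates are therefore independent given $\Theta$.

Suppose each set reads a block. The two crosses meet in a pool, and both sets contain a core node of that pool. These two nodes share an alter, contradicting $S\not\sim T$. So one of the sets has covariates independent of $\Theta$, and unconditional independence follows. ∎

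The alters of a follower form a block, so $\cos(\pi r\bar C_i)=(-1)^\Theta$ for every follower $i$. The alters of any other node read no block. Indeed, a connector's alters lie in one pool, and a core node has no core alters.

In what follows, the exposures are independent fair bits and the intervention treats everyone. The outcomes are $Y_i=1\{\varepsilon_i\le m(Z_i)\}$, with independent uniform $\varepsilon_i$. The exposure summary is $X_i$ alone, so $H(Z_i)=2X_i$ for every $\theta$.

### II.2 Proof of Proposition 1

Use one component with $s=1$ and $q=r$, and let $b\to\infty$. Then $n=3b^2q^2\asymp q^4$, and all degrees are of order $q$. As the covariate summary take the parity $W_i$ of $\sum_{j\in F_i}C_j$, and let $m=1/2+(-1)^{W_i}/4$.

The structural and positivity assumptions of OSDV hold by Lemma 7 and randomization. For their regularity conditions, use the true $m$ and $H$ as initial estimates. The second order terms vanish, and the logistic fluctuations form a bounded smooth one-parameter class. Also $\hat\epsilon\to_p0$, since the outcomes are conditionally independent with the correct means.

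Compare $\theta=1/3$ with $\theta=2/3$. Only the followers have expected outcomes that depend on $\theta$, so the two values of $\psi_n$ differ by at least $\frac13\cdot\frac14\cdot\frac23=\frac1{18}$. The law of the data given $\Theta$ is the same in both cases, so the likelihood ratio lies in $[1/2,2]$. An estimator consistent under the first law therefore stays near the first value under the second law too. ∎

### II.3 Proof of Theorem 3

Write $\mathfrak r$ for the right side of (3).

*Upper bound.* Given $t$, put $x=\min(K,1+|t|)$. In (7), we have $\lambda_i\le x$ and $\lambda_i\le K_ix/\max(x,k)$. Since $\sum_iK_iP_{ij}=K_j$, the vector $\Lambda^\top\lambda$ has entries at most $3Kx/\max(x,k)$. Its sum is at most $3nx$, and the rows of $R^{(2)}$ sum to at most $2K^2$. As also $|\chi_t|=1$,
$$E|\mathbb G\chi_t|^2+E|\mathbb G^*\chi_t|^2\lesssim\min\{1,\varphi(x)\}\le\mathfrak r\,(1+|t|)^{2\beta}.$$
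Thus $E(\Delta_1^2+\Delta_2^2)\lesssim\mathfrak r$.

We use kernel balancing weights, as in Kallus (2020). Let $\hat w\in[0,B]^n$ be the minimizer of least Euclidean norm of
$$Q(w)=\sup_{\|\phi\|\le1}\Big|\frac1n\sum_iw_i\phi(Z_i)-\mathbb P^*\phi\Big|,$$
and put $\tilde\psi=n^{-1}\sum_i\hat w_iY_i$. The choice $w_i=H(Z_i)$ is feasible, so (8) gives $Q(\hat w)\le B\Delta_2+\Delta_1$. Therefore
$$|\tilde\psi-\psi_n|\le B(B\Delta_2+\Delta_1)+B\Delta_1+\Big|\frac1n\sum_i\hat w_ie_i\Big|.$$
The weights depend only on $(\mathbf C,\mathbf X)$, so the last term has second moment at most $2B^2K^2/n$. Since $K^2/n\le\min\{1,\varphi(1)\}\le\mathfrak r$, the risk is $\lesssim\mathfrak r$.

*Lower bound: the network.* The function $\varphi$ is continuous and increasing. So the maximum in (3) is attained at some $x$ with $x=1$ or $\varphi(x)\le1$. Take
$$b=\max(2,\lfloor x/30\rfloor),\qquad r=2b-1,\qquad s=\lceil k/r\rceil.$$
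Then $b\asymp r\asymp x$, $\ell\asymp\max(x,k)$ and $k\le\ell\le r+k\le K/5$.

Let $q$ be the largest integer with $3q\le K$ and $6b^2q^3\le n\ell$. To see that $q\ge\ell$, we need $6b^2\ell^2\le n$. For $b=2$, this follows from $\ell\le K/5$ and $K^2\le n$. For $b>2$, it follows from $b\le x/30$ and $x^2K^2\le n\varphi(x)\le n$.

By maximality, either $q>K/6$ or $48b^2q^3>n\ell$. Hence (11) gives
$$n\min\{1,\varphi(x)\}\lesssim n_0\le n/2.$$
Use $J=\lfloor n/(2n_0)\rfloor$ independent components, each with its own secret. Together they contain at least $n/12$ followers. Divide the remaining nodes, of which there are at least $n/2$, into cliques of sizes between $k+1$ and $2k+1$. Give these nodes independent fair covariates. All degrees now lie in $[k,K]$.

*Lower bound: the model.* Let $Z_i=(X_i,\bar C_i)$, using the first covariate coordinate, and put
$$m(z)=\tfrac12+\tfrac14r^{-\beta}\cos(\pi rz_2),\qquad H(z)=1-\cos(\pi z_1).$$
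Let $\nu$ have mass $1/3$ at zero, mass $(1+\pi)^{-2}/6$ at each of $\pm(\pi,0)$, and mass $(1+\pi r)^{-2\beta}/6$ at each of $\pm(0,\pi r)$. Then $\nu$ has order $\beta$, and
$$\|H\|^2\le3+3(1+\pi)^2<64,\qquad\|m\|^2\le\tfrac34+\tfrac3{16}(1+\pi)^2<64.$$
With Lemma 7, assumptions (A1)–(A3) hold for every $\theta$.

Compare $\theta=1/2$ with $\theta=1/2+1/(4\sqrt J)$. The two values of $\psi_n$ differ by at least $r^{-\beta}/(96\sqrt J)$. The two laws of the secrets have chi-squared divergence $\{1+1/(4J)\}^J-1\le e^{1/4}-1$. The data depend on $\theta$ only through the secrets, so their laws are within $1/2$ in total variation. Le Cam's two-point bound gives every estimator a worst-case risk of at least a constant times
$$r^{-2\beta}/J\gtrsim x^{-2\beta}n_0/n\gtrsim\mathfrak r.\qquad∎$$

### II.4 The variance cannot be estimated uniformly

Use the last construction with $\beta=1$, $x=1$ and $\rho=2K^3/(nk)\to0$. The law with $\theta=1/2$ is a mixture of the laws in which the vector $\boldsymbol\Theta$ of secrets is fixed. All these laws belong to the model and have the same $m$ and $H$. By the law of total variance,
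$$\sigma^2_{n,\mathrm{mix}}-E\sigma_n^2(\boldsymbol\Theta)=\operatorname{Var}\psi_n(\boldsymbol\Theta)\gtrsim1/J\gtrsim\rho.$$
Suppose some estimator of $\sigma_n^2$ had error $o_p(\rho)$ uniformly. Under the mixture, it would be within $o_p(\rho)$ of both $\sigma^2_{n,\mathrm{mix}}$ and $\sigma_n^2(\boldsymbol\Theta)$. Both are uniformly $O(\rho)$, so the left side above would be $o(\rho)$, a contradiction. ∎

## Part III. Glossary of notation

- $k,K$: lower and upper bounds on the degrees.
- $P$: transition matrix of the random walk, and $\Lambda=I+P+P^2$.
- $R$: dependency graph of the covariates and errors.
- $\mu$: law of the endpoint of the short walk, and $d=R\mu$.
- $\rho_n$: an admissible variance scale, defined in (1).
- $m,H$: outcome regression and density ratio.
- $\|\cdot\|,\|\cdot\|_2$: norms of $\mathcal H$ and $L^2(\bar h)$.
- $\mathbb G,\mathbb G^*,\mathbb N$: centered observed, counterfactual and residual averages.
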